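# Polynomial-Time Distillation for Low-Rank Sequence Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Distillation replaces a large trained model, the teacher, by a small one, the student. For sequence models, efficient algorithms with guarantees are known when the teacher itself has low rank, exactly or up to an inverse-polynomial error. However, a trained model need not have this structure even when its training data do. We show that low rank of the data is enough, and that the teacher may be arbitrary. Let $Q$ be a distribution of rank $r$ on $\Sigma^T$, such as any hidden Markov model with $r$ states. Given samples from $Q$ and next-token queries to any teacher $P$, our algorithm runs in time polynomial in $r$, $T$, $|\Sigma|$ and $1/\varepsilon$. It returns a self-contained student $\widehat P$ with $\mathrm{KL}(Q\|\widehat P)\le \mathrm{KL}(Q\|P)+\varepsilon$. We also provide guarantees for total variation and for bounded losses. All of them follow from one theorem: low-rank distributions can be learned in polynomial time from samples and black-box distinguishers.

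## 1 Introduction

Autoregressive models predict a sequence one token at a time. Accurate models are usually large, and it is common to distill them into smaller ones [5, 12]. In theory, distillation can also bring a computational benefit: a student that is hard to train from data may become easy to train once a teacher can be queried [4]. Hidden Markov models (HMMs) are a basic test case. They have short descriptions, but learning them from samples is at least as hard as learning noisy parities [16].

Recently, Liu and Moitra [15], answering a question of Kakade et al. [14], showed that every low-rank distribution can be learned in polynomial time from conditional queries. Here, a distribution has rank at most $r$ if its matrix of prefix–suffix probabilities has rank at most $r$ at every position. This class contains all HMMs with $r$ states. Golowich, Liu and Shetty [9] obtained a related result for models whose logits are inverse-polynomially close to low rank.

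Both results put the structure on the model being queried. A network trained on HMM data may have constant excess loss, with errors of any form, and then neither result applies. This leaves the following problem.

> *If the data have low rank, can every teacher be distilled in polynomial time with an arbitrarily small loss of accuracy?*

In this paper, we answer this question affirmatively. We assume nothing about the size, structure or accuracy of the teacher, and we impose no mixing, observability or conditioning assumption on the data. To our knowledge, no polynomial-time algorithm was known even for HMM data and a teacher within a small constant KL divergence.

A teacher that predicts better than the current student gives a test that distinguishes the student from the data. Ordinary boosting would insert this test, and hence the teacher, into the student. We therefore compress the test first. At each position we select a few functions of prefixes and suffixes by ridge leverage scores, and we keep only their cross-moments.

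Reconstructing a state from these moments one step at a time can amplify errors at every step. Instead, we solve a single ridge problem along the whole prefix. If the reconstruction is inaccurate, its primal solution yields a new suffix feature. If it is unstable too often, its dual solution yields a new prefix feature. The rank limits how many times either can happen.

Our contributions are as follows:

- Low-rank distributions are shown to be learnable in polynomial time from samples and adaptively chosen black-box distinguishers. The learned model never calls the distinguishers (Theorem 4.5).
- Every teacher is shown to be distillable in polynomial time on low-rank data, with only an additive $\varepsilon$ in the error (Theorem 4.7).

## 2 Related Works

Learning from a table of prefixes and suffixes goes back to Angluin [2] and, for weighted automata, to Beimel et al. [3]. These algorithms query the target exactly. Spectral methods [13, 16] use only samples, but require nondegeneracy conditions. The algorithms of [14, 15] need conditional samples from the low-rank distribution itself. In our problem, that distribution is available only through unconditional samples, and the model that can be queried is unstructured. A general framework for distillation was introduced by Boix-Adserà [4].

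The work closest in technique is [9]. We take two ideas from it: adding suffixes adaptively under an elliptical potential, and solving for the coefficients at all earlier positions together. There, the low-rank matrix can be queried entry by entry. Here it cannot, and parts of it may stay computationally hidden throughout. We handle this with the two identities in Appendices B and C, which produce features from unconditional samples and an arbitrary test.

Ridge reconstruction from selected features is also used in spectral pruning [17, 8], where the reconstruction matrix is fixed. Ours depends on the input. The determinant bound for online ridge leverage scores is standard; see [6].

Our outer loop is boosting against distinguishers [18, 7], in the next-token form of Alvarez-Melis, Garg and Kalai [1]. The step from indistinguishability to loss guarantees follows Gopalan et al. [10]. In these works, as in multicalibration [11], the resulting model evaluates the distinguishers it was trained against. Removing that dependence is the main task of this paper.

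## 3 Distillation Algorithm

Let $S=|\Sigma|\ge2$ and $T\ge2$, and let $X\sim Q$ be a random string in $\Sigma^T$. A *model* $D$ consists of strictly positive next-token distributions $D(\cdot\mid h)$ for all prefixes with $|h|<T$. We write $D(h)$ and $Q(h)$ for prefix probabilities. Vector norms are Euclidean, logarithms are natural, and $\widetilde O$ hides logarithmic factors.

A function with values in $[-1,1]$ is *accessible* if a routine returns, on each call, an independent unbiased estimate of its value that lies in $[-1,1]$. A *test* is an accessible function $\phi(h,a)$ of a prefix $h$ with $|h|<T$ and a token $a$. Its centered version and its *advantage* are
$$
\phi^\circ(h,a):=\phi(h,a)-\sum_bD(b\mid h)\phi(h,b),\qquad
\mathrm{Adv}_D(\phi):=\sum_{n=0}^{T-1}E\,\phi^\circ(X_{\le n},X_{n+1}).
$$
This notion includes distinguishers of whole strings. For accessible $\psi:\Sigma^T\to[0,1]$, let $\psi^D(h,a)$ be the mean of $\psi$ when $ha$ is completed using $D$. Then $\psi^D$ is a test, and telescoping gives
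$$
\mathrm{Adv}_D(\psi^D)=E_Q\psi-E_D\psi. \tag{3.1}
$$

We now describe one round, which takes a model $D$ and a test $\phi$ and returns an improved model. Throughout, $1/\varepsilon$ is a positive integer. Given the rank bound $r$, set
$$
d:=(S+1)k,\qquad R:=1+\frac{16T^2d}{\varepsilon},\qquad
\tau:=\frac{\varepsilon}{192\,T^3SdR},\qquad \nu:=\frac{\tau}{2d}, \tag{3.2}
$$
where $k$ is the least positive integer satisfying
$$
k\ge3+r\log_2(1+d^2/\tau^2). \tag{3.3}
$$
Since $d/\tau$ is polynomial in $k,S,T,1/\varepsilon$, we have $k=O(r\log(rST/\varepsilon))$.

**(i) Moment tables.** We maintain vectors of accessible features $u_t(x_{\le t})$ for $0\le t<T$ and $v_t(x_{>t})$ for $1\le t\le T$. Initially each consists of the constant function $1$, which remains its first coordinate. The vectors $u_0$ and $v_T$ never grow. We store tables
$$
H_t\approx E[u_tv_t^\top]\quad(1\le t<T),\qquad
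G_{t,a}\approx E\big[u_{t-1}\mathbf 1\{X_t=a\}v_t^\top\big]\quad(1\le t\le T).
$$
Inside such expectations, features are evaluated on the corresponding parts of $X$. Each entry is estimated once from fresh samples, to accuracy $\nu$, and lies in $[-1,1]$.

For $1\le t<T$, define the extended feature vectors
$$
\bar u_t:=\big((\mathbf 1\{x_t=a\}u_{t-1})_{a\in\Sigma},\ u_t\big),\qquad
\bar v_t:=\big(v_t,\ (\mathbf 1\{x_{t+1}=a\}v_{t+1})_{a\in\Sigma}\big).
$$
Let $A_t$ be the vertical stack of $(G_{t,a})_a$ and $H_t$. Let $B_t$ be the horizontal stack of $H_t$ and $(G_{t+1,a})_a$. They estimate $E[\bar u_tv_t^\top]$ and $E[u_t\bar v_t^\top]$, respectively. Put
$$
N_t:=A_tA_t^\top+\tau^2I,\qquad M_t:=B_t^\top B_t+\tau^2I .
$$

**(ii) Reconstruction along a prefix.** For $h\in\Sigma^n$ with $0\le n<T$, let $p_t:=D(h_t\mid h_{<t})$ and $z_0:=1$. The *reconstruction cost* is
$$
C(h):=\min_{z_1,\dots,z_n}\sum_{t=1}^n\Big(\|z_t\|^2+\tau^{-2}\|e_t\|^2\Big),\qquad
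e_t:=G_{t,h_t}^\top z_{t-1}-p_tH_t^\top z_t . \tag{3.4}
$$
From now on, $z_t$ and $e_t$ refer to the unique minimizer. They depend on the whole of $h$.

The cost cannot decrease when $h$ is extended. Hence the set of *stable prefixes*
$$
\mathcal A:=\{h:\ |h|<T,\ C(h)\le R^2\}
$$
is closed under taking prefixes. We write $\chi(x):=\mathbf 1\{x_{\le T-1}\notin\mathcal A\}$.

Let $y(h,a)$ be the first coordinate of $G_{n+1,a}^\top z_n$. This number will serve as a substitute for $Q(ha)/D(h)$. The *compressed test* is
$$
\gamma(h,a):=\mathbf 1_{\mathcal A}(h)\,\mathrm{sign}\,\Delta(h,a),\qquad
\Delta(h,a):=y(h,a)-D(a\mid h)\sum_by(h,b). \tag{3.5}
$$

**(iii) Selection of features.** For $h\in\Sigma^n$ and $1\le t\le n$, put $w_t:=\tau^{-2}e_t$ and
$$
\zeta_t(h):=\big((\mathbf 1\{a=h_t\}z_{t-1})_a,\ -p_tz_t\big),\qquad
\omega_t(h):=\big(p_tw_t,\ (-\mathbf 1\{a=h_{t+1}\}w_{t+1})_a\big).
$$
The second block of $\omega_n(h)$ is defined to be zero.

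For $1\le t<T$, the *prefix candidates* are the coordinates of
$$
F_t(g):=E_h\Big[\mathbf 1\{h\notin\mathcal A\}\,C(h)^{-1/2}M_t^{1/2}\omega_t(h)\Big],\qquad g\in\Sigma^t, \tag{3.6}
$$
where $h\in\Sigma^{T-1}$ is obtained by continuing $g$ using $D$.

Let $\Theta:=\{\mathbf 1_{\mathcal A}\phi,\ \mathbf 1_{\mathcal A}\chi^D,\ \gamma\}$. For $\theta\in\Theta$ and $1\le t\le n<T$, the *suffix candidates* are the coordinates of
$$
F^\theta_{t,n}(x_{>t}):=\frac1{4\tau R}\,E_g\Big[\theta^\circ(h,x_{n+1})\,N_t^{1/2}\zeta_t(h)\Big],\qquad h=g\,x_{t+1}\cdots x_n. \tag{3.7}
$$
Here, the first $t-1$ tokens of $g\in\Sigma^t$ are drawn from $D$, and its last token is independent and uniform. All candidates are accessible (Lemma B.1).

For a prefix candidate $f$ at position $t$, we estimate $b\approx E[f\bar v_t]$ to entrywise accuracy $\nu$. We *accept* $f$ if its leverage score $b^\top M_t^{-1}b$ is at least $1$. It is then appended to $u_t$, and $b^\top$ becomes the new row of $B_t$.

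For a suffix candidate $f$, we estimate $b\approx E[\bar u_tf]$ in the same way and accept if $b^\top N_t^{-1}b\ge1$. It is then appended to $v_t$, and $b$ becomes the new column of $A_t$. In both cases, $b$ supplies all the new table entries.

**(iv) Update.** Once no candidate is accepted, we set
$$
D'(a\mid h)\ \propto\ D(a\mid h)\,(1+\kappa)^{\gamma(h,a)},\qquad \kappa:=\frac{\varepsilon}{6T^2}. \tag{3.8}
$$

> **Algorithm 1** (one round)
>
> **Require:** samples from $Q$, a model $D$, a test $\phi$, and parameters $r,\varepsilon$.
>
> 1. Initialize the features and tables as in (i).
> 2. Examine the candidates (3.6) and (3.7) in turn. As soon as one is accepted, restart this step with the enlarged tables. Abort if a feature vector reaches length $k$.
> 3. When all candidates are rejected, keep the tables and discard the features.
>
> **Return:** the model $D'$ in (3.8).

**Remark 3.1.** An accepted feature is frozen together with the tables that defined it. Evaluating it uses those tables, $D$ and $\phi$, but no earlier feature. Thus the cost of evaluation does not compound as features are added.

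**Remark 3.2.** The value $\gamma(h,a)$ depends only on $h$, the final tables, and the next-token distributions of $D$ at the prefixes of $h$. It requires no call to $\phi$ and no evaluation of $D$ on other strings. This keeps the student efficient over many rounds.

## 4 Error Bounds for Distilled Models

Subsection 4.1 analyzes Algorithm 1 for arbitrary tests. Subsection 4.2 applies the result to tests built from a teacher.

### 4.1 Error bound for general tests

**Assumption 4.1.** For each $1\le t<T$, the matrix $Q_t:=(Q(hs))_{h\in\Sigma^t,\,s\in\Sigma^{T-t}}$ has rank at most $r$.

We call a run of Algorithm 1 *accurate* if each of its moment estimates has error at most $\nu$.

**Proposition 4.2.** *Under Assumption 4.1, an accurate run does not abort, and it accepts fewer than $2Tk$ candidates.*

This is the only place where the rank is used (Appendix A). The next two propositions concern the final tables. The first says that the reconstruction is stable on most strings generated by the current model.

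**Proposition 4.3.** *At the end of an accurate run, $E_D\chi\le\varepsilon/(8T)$.*

The second says that, on stable prefixes, the reconstruction can stand in for the data.

**Proposition 4.4.** *At the end of an accurate run, every $\theta\in\Theta$ satisfies*
$$
\Big|\mathrm{Adv}_D(\theta)-\sum_{h\in\mathcal A}D(h)\sum_a\Delta(h,a)\theta(h,a)\Big|\le\frac{\varepsilon}{24T}.
$$

They are proved in Appendices B and C. Note that the reconstruction may still be unstable on most strings from $Q$. In that case, instability itself distinguishes $Q$ from $D$, and the test $\chi^D$ gains all of its advantage on stable prefixes. This is the reason for including $\mathbf 1_{\mathcal A}\chi^D$ in $\Theta$. We obtain the following theorem.

**Theorem 4.5.** *Let Assumption 4.1 hold, let $\delta\in(0,1)$, and let $D_0$ be uniform. In round $j=1,2,\dots$, suppose that a test $\phi_j$ with $\mathrm{Adv}_{D_{j-1}}(\phi_j)\ge\varepsilon$ is supplied, possibly adaptively, and that Algorithm 1 is run to obtain $D_j$. With probability at least $1-\delta$, no run aborts and the number of rounds is at most*
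$$
J:=144\,T^4\varepsilon^{-2}\log S .
$$
*The running time, the number of samples and the number of calls to the tests are $\mathrm{poly}(r,T,S,1/\varepsilon,\log(1/\delta))$. Each $D_j$ is described by $\widetilde O(T^5Sr^2/\varepsilon^2)$ bits. Its next-token probabilities can be computed exactly in polynomial time from this description alone.*

Appendix D contains the proof. By (3.1), any accessible statistic whose mean differs by $\varepsilon$ between the data and the model can serve as a test.

**Remark 4.6.** Exact rank is not needed. The proof only requires that each $Q_t$ be within entrywise $\ell_1$ distance $\nu=\widetilde\Theta(\varepsilon^2/(T^5S^4r^3))$ of a real matrix of rank at most $r$. These matrices need not be consistent across positions.

### 4.2 Error bound for models distilled from a teacher

A *teacher* $P$ is any collection of next-token distributions $P(\cdot\mid h)$. A query at $h$ returns one token drawn from $P(\cdot\mid h)$.

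We also allow a teacher that makes decisions. Let $\mathcal Y$ be a finite set of actions and let $\ell:\mathcal Y\times\Sigma\to[0,1]$ be a given loss table. Let $\pi$ be any black-box, possibly randomized, map from prefixes to $\mathcal Y$.

**Theorem 4.7.** *Let Assumption 4.1 hold. There is an algorithm that uses independent samples from $Q$ and queries to $P$ and $\pi$, and runs in time $\mathrm{poly}(r,T,S,|\mathcal Y|,1/\varepsilon,\log(1/\delta))$. It returns a model $\widehat P$ and a predictor $\widehat\pi$ such that, with probability at least $1-\delta$,*
$$
\mathrm{KL}(Q\|\widehat P)\le\mathrm{KL}(Q\|P)+\varepsilon, \tag{4.1}
$$
$$
\mathrm{TV}(P,\widehat P)\le\mathrm{TV}(P,Q)+\varepsilon, \tag{4.2}
$$
$$
E\,\ell(\widehat\pi(X_{\le n}),X_{n+1})\le E\,\ell(\pi(X_{\le n}),X_{n+1})+\varepsilon\qquad(0\le n<T). \tag{4.3}
$$
*Apart from the loss table, the output has $\widetilde O(T^5Sr^2/\varepsilon^2)$ bits. It can be evaluated in polynomial time without access to $Q$, $P$ or $\pi$.*

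The proof, in Appendix E, turns a violation of any of these inequalities into a test for Theorem 4.5. In each bound, the teacher's error enters with coefficient one, however large it is.

Taking $P=Q$ in (4.1) and applying Pinsker's inequality recovers the polynomial-time learnability proved in [15]. Taking $n=T-1$ in (4.3) covers supervised learning with the last token as the label. For example, the input may come from an HMM and be labeled by a finite automaton, while $\pi$ is any classifier. Appendix F shows that neither the samples nor the assumption on $Q$ can be dropped.

## Future Work

Our student is not an HMM, and the exponents in its running time are large. It would be useful to reduce them and to find students with a simpler form. Another question concerns data that are only within a constant total variation distance of low rank. Our theorem permits arbitrary error in the teacher, but only inverse-polynomial error in the data.

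# Appendix

## A Proof of Proposition 4.2

We work under the weaker hypothesis of Remark 4.6. For a matrix $A$, let
$$
V(A):=\det(I+\tau^{-2}AA^\top)=\det(I+\tau^{-2}A^\top A)\ge1 .
$$
Appending a column $b$ multiplies $V(A)$ by $1+b^\top(AA^\top+\tau^2I)^{-1}b$. The analogous formula holds for a row. Stored entries never change, so no acceptance decreases any $V(A_t)$ or $V(B_t)$. Moreover, each addition to $v_t$ at least doubles $V(A_t)$, and each addition to $u_t$ at least doubles $V(B_t)$.

Suppose that some feature vector reaches length $k$, and consider the first time this happens. Let $A$ be the corresponding matrix $A_t$ or $B_t$. Then $V(A)\ge2^{k-1}$, and both dimensions of $A$ are at most $d$.

The matrix that $A$ estimates has the form $U^\top Q_tW$, where $U$ and $W$ list the values of features and have entries in $[-1,1]$. Replacing $Q_t$ by its rank-$r$ approximation changes each entry by at most $\nu$. Hence $A$ is within Frobenius distance $2\nu d=\tau$ of a matrix of rank at most $r$.

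The singular values of $A$ therefore satisfy $\sum_{i>r}\sigma_i^2\le\tau^2$, by the Eckart–Young theorem. Also, $\sigma_1\le d$. It follows that
$$
2^{k-1}\le\prod_i(1+\sigma_i^2/\tau^2)\le e\,(1+d^2/\tau^2)^r,
$$
which contradicts (3.3). Thus no vector reaches length $k$. Fewer than $2T$ vectors can grow, so the proposition follows. ∎

We record a consequence of termination for later use.

**Lemma A.1.** *At the end of an accurate run, all the vectors in (3.6) and (3.7) satisfy*
$$
\big|E\langle F_t,M_t^{-1/2}\bar v_t\rangle\big|\le2d,\qquad
\big|E\langle F^\theta_{t,n},N_t^{-1/2}\bar u_t\rangle\big|\le2d .
$$

*Proof.* Let $f_i$ be the $i$-th coordinate of $F_t$. It was rejected, and $M_t\succeq\tau^2I$. Hence
$$
\|M_t^{-1/2}E[f_i\bar v_t]\|\le1+\nu\sqrt d/\tau\le2 .
$$
The first expectation equals $\sum_i(M_t^{-1/2}E[f_i\bar v_t])_i$, which has at most $d$ terms. The second bound is proved in the same way. ∎

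## B Proof of Proposition 4.3

We begin with the optimality conditions of (3.4). They hold for any values of the tables.

**Lemma B.1.** *For $h\in\Sigma^n$ and $1\le t\le n<T$,*
$$
C(h)=G_{1,h_1}w_1,\qquad
\|M_t^{1/2}\omega_t(h)\|^2\le C(h),\qquad
\|N_t^{1/2}\zeta_t(h)\|^2\le\tau^2(C(h)+1).
$$
*In particular, all candidates are accessible.*

*Proof.* Differentiating (3.4) with respect to $z_t$ gives
$$
z_t=p_tH_tw_t-G_{t+1,h_{t+1}}w_{t+1}=B_t\omega_t, \tag{B.1}
$$
where the term containing $w_{t+1}$ is absent for $t=n$. By the definition of $e_t$ and (B.1),
$$
\tau^{-2}\sum_t\|e_t\|^2
=\sum_t\big(\langle z_{t-1},G_{t,h_t}w_t\rangle-p_t\langle z_t,H_tw_t\rangle\big)
=G_{1,h_1}w_1-\sum_t\|z_t\|^2 .
$$
This proves the first claim. With the convention $e_{n+1}=0$, (B.1) also gives
$$
\omega_t^\top M_t\omega_t=\|z_t\|^2+\tau^{-2}\big(p_t^2\|e_t\|^2+\|e_{t+1}\|^2\big)\le C(h).
$$
Since $A_t^\top\zeta_t=e_t$ and $z_0=1$, we have
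$$
\zeta_t^\top N_t\zeta_t=\|e_t\|^2+\tau^2\big(\|z_{t-1}\|^2+p_t^2\|z_t\|^2\big)\le\tau^2(C(h)+1).
$$

Consequently, the random vector in (3.6) has norm at most $1$. For (3.7), we can estimate $\theta^\circ$ without bias by a number in $[-2,2]$ that vanishes when $h\notin\mathcal A$. The resulting random vector has norm at most $2\tau\sqrt{R^2+1}/(4\tau R)\le1$. ∎

We now prove the proposition. Fix $h\in\Sigma^{T-1}\setminus\mathcal A$, and define
$$
\Psi_t:=\frac{E\big[\mathbf 1\{X_{\le t}=h_{\le t}\}\langle w_t,v_t\rangle\big]}{D(h_{<t})}\quad(1\le t<T),\qquad \Psi_T:=0 .
$$
The definitions of $\omega_t$ and $\bar v_t$, together with $D(h_{\le t})=p_tD(h_{<t})$, give
$$
\Psi_t-\Psi_{t+1}=\frac{E\big[\mathbf 1\{X_{\le t}=h_{\le t}\}\langle\omega_t(h),\bar v_t\rangle\big]}{D(h_{\le t})}. \tag{B.2}
$$
The number $\Psi_1$ is $G_{1,h_1}w_1$ with the table replaced by the true moments. Since $\|w_1\|\le\sqrt{C(h)}/\tau$, Lemma B.1 yields
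$$
|C(h)-\Psi_1|\le\nu\sqrt k\,\|w_1\|\le\sqrt{C(h)} .
$$
Sum (B.2) over $t$ and divide by $\sqrt{C(h)}$, which exceeds $R$. We obtain
$$
R-1\le\sum_{t=1}^{T-1}\frac{E\big[\mathbf 1\{X_{\le t}=h_{\le t}\}\langle\omega_t(h),\bar v_t\rangle\big]}{D(h_{\le t})\sqrt{C(h)}} .
$$
Now multiply by $D(h)$ and sum over $h\in\Sigma^{T-1}\setminus\mathcal A$. The ratio $D(h)/D(h_{\le t})$ is the probability of the continuation in (3.6). Hence, by Lemma A.1,
$$
(R-1)\,E_D\chi\le\sum_{t=1}^{T-1}E\langle F_t,M_t^{-1/2}\bar v_t\rangle\le2Td .
$$
The choice of $R$ in (3.2) gives $E_D\chi\le\varepsilon/(8T)$. ∎

## C Proof of Proposition 4.4

Fix $0\le n<T$, $h\in\Sigma^n$ and $a\in\Sigma$. For $0\le t\le n$, let $I_t$ be the indicator of the event
$$
X_{t+1}\cdots X_{n+1}=h_{t+1}\cdots h_n\,a,
$$
and put
$$
\Phi_t:=D(h_{\le t})\,E\big[\langle z_t,u_t\rangle I_t\big].
$$
Then $\Phi_0=Q(ha)$ and $\Phi_n=D(h)y^*(h,a)$, where
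$$
y^*(h,a):=\big\langle z_n,E[u_n\mathbf 1\{X_{n+1}=a\}]\big\rangle .
$$
Since $I_{t-1}=\mathbf 1\{X_t=h_t\}I_t$, we have
$$
\Phi_{t-1}-\Phi_t=D(h_{<t})\,E\big[\langle\zeta_t(h),\bar u_t\rangle I_t\big].
$$
Summing over $t$ gives the exact identity
$$
Q(ha)-D(h)y^*(h,a)=\sum_{t=1}^nD(h_{<t})\,E\big[\langle\zeta_t(h),\bar u_t\rangle I_t\big]. \tag{C.1}
$$

Multiply (C.1) by $\theta^\circ(h,a)$ and sum over $h\in\Sigma^n$ and $a\in\Sigma$. In the $t$-th term, the indicator $I_t$ forces $h=gX_{t+1}\cdots X_n$ and $a=X_{n+1}$, where $g=h_{\le t}$. The remaining sum over $g$ has weights $D(g_{<t})$, which are $S$ times the probabilities used in (3.7). Therefore,
$$
E\,\theta^\circ(X_{\le n},X_{n+1})-\sum_{h\in\Sigma^n}D(h)\sum_ay^*(h,a)\theta^\circ(h,a)
=4\tau RS\sum_{t=1}^nE\langle F^\theta_{t,n},N_t^{-1/2}\bar u_t\rangle .
$$
By Lemma A.1, the right-hand side has absolute value at most $8(T-1)\tau RSd$.

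Next we replace $y^*$ by $y$. The function $\theta^\circ$ vanishes outside $\mathcal A$ and is bounded by $2$. On $\mathcal A$ we have $\|z_n\|\le R$, and so $|y-y^*|\le\nu\sqrt kR$. The replacement thus costs at most $2S\nu\sqrt kR\le\tau RS$.

Finally, (3.5) gives
$$
\sum_ay(h,a)\theta^\circ(h,a)=\sum_a\Delta(h,a)\theta(h,a).
$$
After summing over $n$, the total error is at most $8T^2\tau RSd=\varepsilon/(24T)$. ∎

## D Proof of Theorem 4.5

**Advantage of the compressed test.** Consider an accurate run with $\mathrm{Adv}_D(\phi)\ge\varepsilon$. Among all functions bounded by $1$, the test $\gamma$ maximizes the sum in Proposition 4.4. Applying that proposition to $\theta$ and to $\gamma$, we get
$$
\mathrm{Adv}_D(\theta)\le\mathrm{Adv}_D(\gamma)+\frac{\varepsilon}{12T}\qquad(\theta\in\Theta). \tag{D.1}
$$
If $X_{\le n}\notin\mathcal A$ for some $n<T$, then $\chi(X)=1$. Hence
$$
\mathrm{Adv}_D(\phi)\le\mathrm{Adv}_D(\mathbf 1_{\mathcal A}\phi)+2T\,E_Q\chi . \tag{D.2}
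$$
For $h\notin\mathcal A$, the function $\chi^D(h,\cdot)$ is identically $1$, so its centered version vanishes. By (3.1) and Proposition 4.3,
$$
E_Q\chi=E_D\chi+\mathrm{Adv}_D(\mathbf 1_{\mathcal A}\chi^D)\le\frac{\varepsilon}{8T}+\mathrm{Adv}_D(\mathbf 1_{\mathcal A}\chi^D). \tag{D.3}
$$
Combining (D.1)–(D.3) gives
$$
\varepsilon\le(2T+1)\Big(\mathrm{Adv}_D(\gamma)+\frac{\varepsilon}{12T}\Big)+\frac\varepsilon4
\le(2T+1)\,\mathrm{Adv}_D(\gamma)+\frac\varepsilon2 .
$$
Thus $\mathrm{Adv}_D(\gamma)\ge\varepsilon/(6T)$.

**Number of rounds.** Let $\lambda:=\log(1+\kappa)\in[\kappa/2,\kappa]$. Hoeffding's lemma gives
$$
\log\sum_aD(a\mid h)e^{\lambda\gamma(h,a)}\le\lambda\sum_aD(a\mid h)\gamma(h,a)+\frac{\lambda^2}{2}.
$$
Therefore,
$$
\mathrm{KL}(Q\|D)-\mathrm{KL}(Q\|D')\ge\lambda\,\mathrm{Adv}_D(\gamma)-\frac{T\lambda^2}2
\ge\frac{\lambda\varepsilon}{12T}\ge\frac{\varepsilon^2}{144T^3}.
$$
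Since $\mathrm{KL}(Q\|D_0)\le T\log S$, there cannot be more than $J$ rounds if all runs are accurate.

**Samples.** A run makes at most $2Tk$ passes. Each pass examines $O(T^2d)$ candidates, and each candidate needs at most $d$ estimates. A moment is estimated by drawing a fresh $X$ and multiplying independent evaluations of the two features. This gives an unbiased estimate in $[-1,1]$.

By Hoeffding's inequality, applied conditionally on the past, and a union bound, $O(\nu^{-2}\log(JTd/\delta))$ repetitions per estimate make the first $\lfloor J\rfloor+1$ runs accurate with probability at least $1-\delta$.

**Size and evaluation of the model.** We round the table entries to $O(\log(1/\nu))$ bits, within the allowed error $\nu$. Each round stores $O(TSk^2)$ entries, which gives the stated description length. If $\gamma_j$ is the compressed test of round $j$, then
$$
D_j(a\mid h)\ \propto\ (1+\kappa)^{\gamma_1(h,a)+\dots+\gamma_j(h,a)} . \tag{D.4}
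$$
To evaluate this at $h$, we compute $\gamma_i(h_{\le n},\cdot)$ and $D_i(\cdot\mid h_{\le n})$ for all $n\le|h|$, in the order $i=1,\dots,j$. By Remark 3.2, nothing else is needed. This takes at most $JT$ linear systems of dimension at most $Tk$.

The exponents in (D.4) are integers of absolute value at most $J$. Hence all these systems have rational coefficients of polynomial bit length, and they can be solved exactly in polynomial time.

**Running time.** By Remark 3.1, one evaluation of a feature takes polynomial time and at most $S+1$ calls to the current test. Square roots and random draws occur only in training. They can be implemented with bias at most $\nu/4$ in each moment estimate, which we include in its allowed error. This completes the proof. ∎

## E Proof of Theorem 4.7

Set
$$
m:=\frac{32TS}{\varepsilon^2},\qquad \xi:=\frac{\varepsilon}{8T},\qquad
L:=\lceil\log(m+S)\rceil,\qquad \varepsilon_0:=\frac{\varepsilon}{12L}.
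$$

**Estimating the teacher.** Define a random model $\widetilde P$ as follows. Independently at each prefix $h$, draw $m$ tokens from $P(\cdot\mid h)$. If $a$ occurs $c_a$ times, put $\widetilde P(a\mid h):=(c_a+1)/(m+S)$. The algorithm generates $\widetilde P$ only at the prefixes it needs, afresh for each evaluation of a test.

A binomial variable $c$ with parameters $m$ and $p>0$ satisfies $E[1/(c+1)]\le1/((m+1)p)$. By Jensen's inequality,
$$
E\log\frac{P(a\mid h)}{\widetilde P(a\mid h)}\le\log\frac{m+S}{m+1}\le\frac Sm
\qquad\text{whenever }P(a\mid h)>0. \tag{E.1}
$$
The chain rule gives $E\,\mathrm{KL}(P\|\widetilde P)\le TS/m=\varepsilon^2/32$. By Pinsker's and Jensen's inequalities,
$$
E\,\mathrm{TV}(P,\widetilde P)\le\varepsilon/8. \tag{E.2}
$$

**The tests.** For the current model $D$, define
$$
\widehat P(a\mid h):=(1-\xi)D(a\mid h)+\frac\xi S,\qquad
\widehat\pi(h)\in\arg\min_{c\in\mathcal Y}\sum_aD(a\mid h)\ell(c,a),
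$$
with ties broken in a fixed order. We use the following $T+2$ tests:
$$
\begin{aligned}
\phi_{\mathrm{KL}}(h,a)&:=\frac1L\,E\log\frac{\widetilde P(a\mid h)}{\widehat P(a\mid h)},\\
\phi_{\mathrm{TV}}&:=\psi^D,\quad\text{where }\psi(x):=\Pr[\widetilde P(x)>D(x)],\\
\phi_{\ell,n}(h,a)&:=\mathbf 1\{|h|=n\}\big(\ell(\widehat\pi(h),a)-E\,\ell(\pi(h),a)\big),\qquad 0\le n<T .
\end{aligned}
$$
Both $\widetilde P(a\mid h)$ and $\widehat P(a\mid h)$ lie in $[1/(m+S),1]$. Hence all these tests are accessible with polynomially many queries.

We run the procedure of Theorem 4.5 with parameters $\varepsilon_0$ and $\delta/2$. Before each round, we estimate the $T+2$ advantages to accuracy $\varepsilon_0$. If an estimate is at least $2\varepsilon_0$, we supply the corresponding test. Otherwise we stop and return $\widehat P$ and $\widehat\pi$.

Each advantage has an unbiased estimate in $[-2T,2T]$. Polynomially many samples therefore make all these estimates accurate with probability at least $1-\delta/2$. In that case every supplied test has advantage at least $\varepsilon_0$. Thus, with probability at least $1-\delta$, the procedure stops within the stated bounds, and all $T+2$ advantages are then at most $3\varepsilon_0=\varepsilon/(4L)$.

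**Proof of (4.1).** We may assume that $\mathrm{KL}(Q\|P)<\infty$. For every $h$ and every realization of $\widetilde P$, Jensen's inequality gives
$$
\sum_aD(a\mid h)\log\frac{\widetilde P(a\mid h)}{\widehat P(a\mid h)}
\le\log\sum_a\frac{D(a\mid h)\widetilde P(a\mid h)}{\widehat P(a\mid h)}
\le\log\frac1{1-\xi}\le2\xi .
$$
Together with (E.1), this yields
$$
\mathrm{KL}(Q\|\widehat P)-\mathrm{KL}(Q\|P)
=\sum_{n=0}^{T-1}E\log\frac{P(X_{n+1}\mid X_{\le n})}{\widehat P(X_{n+1}\mid X_{\le n})}
\le\frac{TS}m+L\,\mathrm{Adv}_D(\phi_{\mathrm{KL}})+2T\xi\le\varepsilon .
$$

**Proof of (4.2).** Let $\mathcal E:=\{x:\widetilde P(x)>D(x)\}$, so that $\mathrm{TV}(\widetilde P,D)=\widetilde P(\mathcal E)-D(\mathcal E)$. Using (E.2) twice and then (3.1), we obtain
$$
\begin{aligned}
\mathrm{TV}(P,D)&\le E\big[\widetilde P(\mathcal E)-D(\mathcal E)\big]+\varepsilon/8\\
&\le E_P\psi-E_D\psi+\varepsilon/4\\
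&\le\mathrm{TV}(P,Q)+\mathrm{Adv}_D(\phi_{\mathrm{TV}})+\varepsilon/4
\ \le\ \mathrm{TV}(P,Q)+\varepsilon/2 .
\end{aligned}
$$
A token-by-token coupling gives $\mathrm{TV}(D,\widehat P)\le T\xi=\varepsilon/8$, and (4.2) follows.

**Proof of (4.3).** The choice of $\widehat\pi$ ensures that $\sum_aD(a\mid h)\phi_{\ell,n}(h,a)\le0$ for every $h$. Hence
$$
E\,\phi_{\ell,n}(X_{\le n},X_{n+1})\le\mathrm{Adv}_D(\phi_{\ell,n})\le\varepsilon,
$$
which is (4.3). ∎

## F Remarks for Theorem 4.7

**Remark F.1.** The guarantee (4.1) needs both the samples and a restriction on $Q$. Let $T=2n$, and let $f:\{0,1\}^n\to\{0,1\}^n$ be a uniformly random function. Let the teacher output a uniform string $x$, followed by the bits of $f(x)$.

After $K$ queries to or samples from this teacher, a learner has information about $f$ on at most $K$ points. Let $x^*$ be uniform and independent of the learner and of $f$. The expected log loss of any self-contained student on $x^*f(x^*)$ is at least
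$$
n\log2+(1-K2^{-n})\,n\log2,
$$
whereas the teacher's loss is $n\log2$. So the expected excess loss is $\Omega(T)$ whenever $K\le2^{n-1}$.

Taking $Q=P$ shows that distillation fails for general data, even with samples. Taking $Q$ to be the point mass at $x^*f(x^*)$ shows that it fails without samples from $Q$, even at rank one.
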